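# Mixed normal estimators and Fisher randomization tests for the average treatment effect under sub-Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher's randomization test (FRT) is exact for the strong null hypothesis under any design. Its large-sample validity for the weak null hypothesis usually rests on a limit theorem for the design at hand. Zhao and Ding (2021) conjectured that studentizing an efficient covariate-adjusted estimator works in general.

We study two-arm experiments under any known design with a sub-Gaussian assignment vector and treatment probabilities bounded away from zero and one. The potential outcomes are fixed and have bounded fourth moments. We construct an estimator of the average treatment effect that is asymptotically normal given a function of the assignment, uniformly over the potential outcomes, even when the usual estimators are not. Its asymptotic variance is at most that of the Horvitz–Thompson estimator and of its linear covariate adjustments with $\ell_1$-bounded coefficients. It has a conservative standard error.

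The FRT with the resulting $t$-statistic, smoothed by vanishing independent noise, is asymptotically valid at the nominal level for the weak null hypothesis in two cases: all treatment probabilities equal one half, or quadratic forms in the assignment concentrate and pairs of units satisfy an overlap condition. For the other designs in the class, the larger of the randomization and normal $p$-values is valid in finite samples for the strong null and asymptotically for the weak null. Bounded covariance cannot replace sub-Gaussianity in the normality theorem. These are existence results, with no rate of convergence or efficient algorithm.

## 1. Fisher's randomization test under general designs

Fisher (1935) showed that random assignment alone suffices to test the hypothesis that treatment changes no outcome. His test applies to every known design, however intricate. Experimenters, however, often ask only whether the average effect is zero. Under this weak null hypothesis the FRT can reject too often.

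Studentization repairs the test under complete randomization (Chung and Romano, 2013; Wu and Ding, 2021). Zhao and Ding (2021) added covariates and recommended the robust $t$-statistic of Lin (2013). They also found that studentization alone fails under Mahalanobis rerandomization, where the difference in means has a non-normal limit (Li, Ding and Rubin, 2018). Adjusting for the design covariates restores both normality and validity. They conjectured that an efficient covariate-adjusted estimator, suitably studentized, would serve in general experiments.

Related work has mostly proceeded one design at a time. Cohen and Fogarty (2022) obtained valid tests by prepivoting with a Gaussian or conditioned Gaussian limit. Wang and Chan (2026) treated general prediction models under complete randomization. Sudijono, Dobriban and Tchetgen Tchetgen (2026) proved finite-sample validity for binary outcomes under three balanced designs. Limit theorems are available for rerandomization with shrinking thresholds (Wang and Li, 2022) and for the Gram–Schmidt walk (Chatterjee, Dey and Goswami, 2023; Harshaw et al., 2024), under restrictions on the covariates. For arbitrary designs there are theories of linear adjustment and variance estimation (Middleton, 2018; Mukerjee, Dasgupta and Rubin, 2018; Chattopadhyay and Imbens, 2024), but these do not supply a limiting distribution.

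No general central limit theorem is possible for the usual estimators. A rerandomization criterion can, for example, confine the difference in means of some variable to two short intervals. For a design given only as a probability distribution, it is not even clear which covariates one should adjust for.

We show that the design itself determines suitable covariates, and that adjusting for them produces normality. Theorem 1 gives a mixed normal estimator, with no loss of asymptotic variance, for every sub-Gaussian design with overlap and all outcomes with bounded fourth moments. Theorem 2 then proves the conjecture for these designs when the treatment probabilities equal one half, and under an additional condition otherwise. Here "efficient" means at least as precise as every linear adjustment with $\ell_1$-bounded coefficients. The class includes stratified designs, all negatively associated designs, the Gram–Schmidt walk with any number of covariates, and their rerandomizations with non-vanishing acceptance probability, provided overlap holds.

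Two further results drive the construction. Theorem 3 shows that, when second moments are bounded and quadratic forms concentrate, every non-normal direction of a random vector correlates with one of subexponentially many fixed vectors. Proposition 2 shows that sub-Gaussian designs with overlap permit root-$N$ estimation of weighted sums of potential outcomes, even when the weights depend arbitrarily on the assignment.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function. For laws on the line, $d$ is the Wasserstein distance, that is, the largest difference in expectations of a 1-Lipschitz function. All proofs are in the supplementary material.

## 2. Basic setup under sub-Gaussian designs

### 2.1. Potential outcomes and the randomization test

Unit $i=1,\dots,N$ has fixed potential outcomes $Y_i(1)$ and $Y_i(0)$. Let $\tau_i=Y_i(1)-Y_i(0)$ and $\tau=N^{-1}\sum_i\tau_i$. The design is the known law of $Z\in\{0,1\}^N$, and we observe $Y_i=Y_i(Z_i)$. Put
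$$p_i={\rm pr}(Z_i=1),\qquad \xi_i=Z_i-p_i,\qquad \Sigma=E(\xi\xi^\top).$$
The fixed covariate matrix $X$ has columns $X_1,\dots,X_J$, with $J=0$ allowed. Let $\mathcal P(c_0)$ be the set of populations with $N^{-1}\sum_iY_i(z)^4\le c_0$ for $z=0,1$.

The strong null hypothesis $H_{0\rm F}$ states that $\tau_i=0$ for all $i$. The weak null hypothesis $H_{0\rm N}$ states that $\tau=0$. We allow a test statistic $T(Z,Y,\zeta)$ to use an independent $\zeta\sim\mathcal N(0,1)$. With $(Z',\zeta')$ an independent copy of $(Z,\zeta)$, the FRT reports
$$p_{\rm frt}={\rm pr}\{|T(Z',Y,\zeta')|\ge|T(Z,Y,\zeta)|\mid Z,\zeta\}.$$
The law of $T(Z',Y,\zeta')$ given $Z$ is the randomization distribution. The following is a uniform version of the notion of properness in Zhao and Ding (2021).

**Definition 1.** A $p$-value $p$ is *proper* for $H_{0\rm N}$ if, for all $c_0$ and $\alpha\in(0,1)$,
$$\limsup_{N\to\infty}\ \sup_{\mathcal P(c_0):\,\tau=0}{\rm pr}(p\le\alpha)\le\alpha .$$

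The Horvitz–Thompson estimator is $\hat\tau_{\rm HT}=N^{-1}\sum_i\psi_i$, where
$$\psi_i=\frac{Z_iY_i}{p_i}-\frac{(1-Z_i)Y_i}{1-p_i}=\tau_i+\xi_i\mu_i,\qquad \mu_i=\frac{Y_i(1)}{p_i}+\frac{Y_i(0)}{1-p_i}.$$
Its linear adjustment $\hat\tau_{\rm HT}-N^{-1}\xi^\top X\beta$ has variance $V(\beta)/N$, with
$$V(\beta)=N^{-1}(\mu-X\beta)^\top\Sigma(\mu-X\beta).$$
Under complete randomization with finitely many covariates, $\min_\beta V(\beta)$ is the asymptotic variance of Lin's estimator.

### 2.2. Conditions on the design

The constants in the following conditions do not depend on $N$.

**Condition 1.** There are $p_*>0$ and $\kappa>0$ such that

(i) $p_*\le p_i\le1-p_*$ for all $i$;

(ii) $E\exp(v^\top\xi)\le\exp(\kappa^2\|v\|^2/2)$ for all $v\in\mathbb R^N$;

(iii) $\|X_j\|^2\le N$ for all $j$, and $\log(J+1)=o(N)$.

The next condition is needed only to make the standard error consistent under $H_{0\rm F}$. Let $p_{ij}(z,z')={\rm pr}(Z_i=z,Z_j=z')$.

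**Condition 2.** One of the following holds.

(a) $p_i=1/2$ for all $i$.

(b) $\sup_{\|A\|\le1}E|\xi^\top A\xi-{\rm tr}(A\Sigma)|=o(N)$. Moreover, there are a constant $p_{**}>0$, a partition of the units into blocks of size at most $n_0$, and a set of $o(N)$ exceptional units such that $p_{ij}(z,z')\ge p_{**}$ for all $z,z'$ and all non-exceptional $i,j$ in different blocks.

## 3. Asymptotic theory for testing $\tau=0$

### 3.1. Limiting distribution

**Theorem 1.** Assume Condition 1. There exist a function $G$ of $Z$, statistics $\hat\tau$ and $\hat\sigma^2\ge0$ of $(Z,Y)$, and positive numbers $\delta_N\to0$, all determined by the design and $X$, with the following property. For any $c_0$ and $c_1$ there are $C$ and $N_0$ such that, for $N\ge N_0$ and every population in $\mathcal P(c_0)$, some $\sigma=\sigma(G)\ge0$ satisfies

(a) $E\,d\big[{\rm law}\{\sqrt N(\hat\tau-\tau)\mid G\},\ \mathcal N(0,\sigma^2)\big]\le C\delta_N$;

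(b) $E\sigma^2\le\min_{\|\beta\|_1\le c_1}V(\beta)+C\delta_N$;

(c) $E(\sigma^2-\hat\sigma^2)_+\le C\delta_N$ and $E\hat\sigma^2\le C$.

If Condition 2 also holds, the statistics can be chosen so that in addition

(d) $E|\hat\sigma^2-\sigma^2|\le C\big(\delta_N+N^{-1}\sum_i\tau_i^2\big)$.

Under Condition 2(b), $G$ can be taken constant, so that $\sigma$ is non-random.

The variable $G$ accommodates designs such as a coin toss between complete randomization and matched pairs, where precision depends on the toss. Part (b) with $\beta=0$ compares $\hat\tau$ with $\hat\tau_{\rm HT}$. Normality therefore costs no asymptotic variance, and any precision gained by balancing is retained. Parts (c) and (d) parallel the behavior of Neyman's variance estimator.

### 3.2. Asymptotic validity

Set $\nu_N=\delta_N^{1/3}$ and
$$T=\frac{\sqrt N\hat\tau+\nu_N\zeta}{(\hat\sigma^2+\nu_N^2)^{1/2}} .\tag{1}$$
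The vanishing noise removes the need for a lower bound on $\sigma$.

**Theorem 2.** Assume Condition 1 and use the statistic (1). Under $H_{0\rm F}$, $p_{\rm frt}$ is exactly uniform.

(a) Under Condition 2, the randomization distribution converges to $\mathcal N(0,1)$ in Kolmogorov distance, uniformly over $\mathcal P(c_0)$ and over all assignments, and $p_{\rm frt}$ is proper for $H_{0\rm N}$.

(b) With or without Condition 2, $p^+=\max\{p_{\rm frt},2\Phi(-|T|)\}$ is valid in finite samples under $H_{0\rm F}$ and proper for $H_{0\rm N}$. It equals $2\Phi(-|T|)+o(1)$ with the same uniformity.

### 3.3. Power and confidence intervals

**Corollary 1.** Assume Condition 1. The interval
$$\hat\tau\pm\Phi^{-1}(1-\alpha/2)\{(\hat\sigma^2+\nu_N^2)/N\}^{1/2}$$
has asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal P(c_0)$. Both tests in Theorem 2 have power tending to one along populations in $\mathcal P(c_0)$ with $\sqrt N|\tau|\to\infty$.

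### 3.4. Bounded covariance is not enough

With overlap, a bound on $\|\Sigma\|$ makes $\hat\tau_{\rm HT}$ root-$N$ consistent. It does not suffice for Theorem 1.

**Proposition 1.** For $N=n^2$ there are designs with $p_i=1/2$ and $\|\Sigma\|\le1/2$ that have the following property. For no estimator and no $G$ does the left side of Theorem 1(a) tend to zero, with $E\sigma^2$ bounded, uniformly over populations with outcomes in $\{-1,1\}$.

## 4. Construction of the test statistic

### 4.1. The implicit covariates of a design

For a random vector $W\in\mathbb R^N$ with $\Gamma=E(WW^\top)$, define
$$\theta(W)=N^{-1}\sup_B\big\|E\{1_B(WW^\top-\Gamma)\}\big\|_{\rm F}^2,$$
where the supremum is over events. A small value means that quadratic forms in $W$ concentrate on the scale $N$.

**Theorem 3.** For all $\Lambda,R,\delta>0$ there is $\lambda>0$ such that, for every $\gamma>0$, there are $\theta_0>0$ and $N_1$ with the following property. If $N\ge N_1$, $\|\Gamma\|\le\Lambda$ and $\theta(W)\le\theta_0$, then some set $\mathcal D$ of at most $e^{\gamma N}$ vectors in the unit ball satisfies
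$$\|r\|\le R,\quad\max_{a\in\mathcal D}|a^\top r|\le\lambda\quad\Longrightarrow\quad d\{{\rm law}(r^\top W),\mathcal N(0,r^\top\Gamma r)\}\le\delta .$$

Sudakov (1978) and Diaconis and Freedman (1984) showed that *most* projections of a high-dimensional vector with concentrated length are nearly normal. Design-based inference needs *every* projection, because the outcomes are arbitrary. Theorem 3 identifies the exceptions through their correlation with $\mathcal D$. Since $\lambda$ does not depend on $\gamma$, the set $\mathcal D$ can be made small enough for a lasso to estimate the part of the outcomes that it explains. This split into a structured part and a residual follows the spirit of the decompositions surveyed by Gowers (2010).

### 4.2. Changing the weights

Fitting and applying an adjustment on the same dependent assignments creates bias. As in conditional cross-fitting (Lu et al., 2025), we fit on a subsample and center the assignments conditionally on it. This changes the weights $\xi$, and the next result lets us correct for the change.

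**Proposition 2.** Assume Condition 1(i)–(ii). Let $h\in\mathbb R^N$ be any random vector on a finite probability space carrying $Z$. There is a random vector $g$ on that space such that, for all potential outcomes in $[-1,1]$,
$$E|g^\top Y-h^\top\mu|\le C\sqrt N\,\big(N^{-1}E\|h\|_3^3\big)^{1/3},$$
where $C$ depends only on $p_*$ and $\kappa$.

Chen, Valiant and Valiant (2020) formulated the problem of choosing sample-dependent weights against worst-case fixed values. Proposition 2 bounds the attainable error for sub-Gaussian designs.

### 4.3. The estimator

Fix tuning constants $\delta,\epsilon\in(0,1)$, and put
$$\Lambda=4\kappa^2,\qquad q=(1+\Lambda/\delta)^{1/2},\qquad v_0=2/(\delta p_*),\qquad R=qv_0 .$$
Take $\lambda$ and $\theta_0$ from Theorem 3 for these $\Lambda,R,\delta$ and $\gamma=\epsilon^6$. Set $b=\max\{1/\delta,(\Lambda+\delta)v_0^2/\lambda\}$ and $m=\lceil1/(\epsilon\theta_0)\rceil$.

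A tilde marks quantities computed from outcomes clipped to $[-1/\delta,1/\delta]$. Let
$$\hat\mu_i=\frac{Z_i\tilde Y_i}{p_i^2}+\frac{(1-Z_i)\tilde Y_i}{(1-p_i)^2}=\tilde\mu_i+\xi_iw_i,\qquad w_i=\frac{\tilde Y_i(1)}{p_i^2}-\frac{\tilde Y_i(0)}{(1-p_i)^2},$$
and write $v=\tilde\mu/\sqrt N$ and $\hat v=\hat\mu/\sqrt N$.

**Step 1: condition.** By Lemma S2, choose $G$ with at most $2^m$ values and $E\theta(\xi\mid G)\le C/m$. Here $\theta(\xi\mid G)$ is computed under the conditional law. Under Condition 2(b), take $G$ constant instead. Let $M=E(\xi\xi^\top\mid G)$, and let $P$ project onto its eigenvectors with eigenvalues at most $\Lambda$. If $\theta(\xi\mid G)\le\theta_0$, take $\mathcal D$ from Theorem 3 for the conditional law of $P\xi$. Otherwise set $\mathcal D=\{0\}$.

**Step 2: subsample.** Draw subsets $S,S'$ of units, independently of each other and of $Z$, including each unit independently with probability $\epsilon$. Let
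$$\bar\xi=E(\xi\mid G,S,S',Z_{S\cup S'}).$$
Let $L$ consist of the vectors in the range of $P$ that are orthogonal to all eigenvectors of $E(\bar\xi\bar\xi^\top\mid G)$ with eigenvalues above $\epsilon^{1/2}$. Put $\Omega=M+\delta I$. Let $Q$ be the orthogonal projection onto $L$ for the inner product $\langle x,y\rangle_\Omega=x^\top\Omega y$.

**Step 3: fit a lasso.** Define
$$\mathcal A=\{Q\Omega^{-1}a:a\in\mathcal D\}\cup\{QX_j/\sqrt N:j\le J\},\qquad\mathcal C=b\,{\rm conv}(\mathcal A\cup-\mathcal A).$$
Let $\Pi$ be the nearest-point map onto $\mathcal C$ in the norm $\|\cdot\|_\Omega$. The fit is $\Pi(\check v)$, where $\check v_i=\epsilon^{-1}1(i\in S)\hat v_i$.

**Step 4: correct the weights.** Take $g$ from Proposition 2 for $h=\xi-Q^\top(\xi-\bar\xi)$, on the space of $(Z,S,S')$. Set
$$\hat\tau=\hat\tau_{\rm HT}-N^{-1}E\big\{g^\top\tilde Y+\sqrt N(\xi-\bar\xi)^\top\Pi(\check v)\mid Z\big\}.\tag{2}$$
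The expectation averages only over $S$ and $S'$, so $\hat\tau$ is a non-randomized statistic.

### 4.4. The standard error

Let $\hat r=Q\hat v-\Pi(\hat v)$ and $\hat\sigma_0^2=\hat r^\top M\hat r$. This applies the direct imputation idea of Chattopadhyay and Imbens (2024) to residuals. Unless Condition 2(b) is assumed, take $\hat\sigma^2=\hat\sigma_0^2$.

Under Condition 2(b), write $i\sim j$ for units in the same block, and let $\hat w_i=(2Z_i-1)\hat\mu_i$. Take $\hat\sigma^2=(\hat\sigma_0^2-\hat U)_+$, where
$$\hat U=\frac1N\sum_{i\sim j}(\Sigma_{ij}\hat\mu_i\hat\mu_j-\tilde\psi_i\tilde\psi_j)+\frac1N{\sum_{i\not\sim j}}'\ \frac{\Sigma_{ij}^2\hat w_i\hat w_j}{p_{ij}(Z_i,Z_j)} .\tag{3}$$
Both sums run over ordered pairs. The first includes $i=j$, and the primed sum omits pairs containing an exceptional unit. The correction leaves a bias of the kind studied by Mukerjee, Dasgupta and Rubin (2018).

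Theorem 1 uses these statistics with $\delta$ and $\epsilon$ tending to zero slowly.

## 5. Application to specific designs

**Proposition 3.** Condition 1(ii) holds for the following designs:

(a) negatively associated designs, including Bernoulli, complete, stratified and matched-pair randomization, with $\kappa^2=1/2$;

(b) the Gram–Schmidt walk design with $p_i=1/2$, robustness parameter $\phi$ and any covariates, with $\kappa^2=1/(4\phi)$;

(c) designs that threshold the coordinates of a Gaussian vector with correlation matrix $A$, with $\kappa^2=\|A\|/4$;

(d) mixtures of designs that satisfy it with the same $\kappa$ and the same $p_i$;

(e) any design that satisfies it, conditioned on an arbitrary event of probability at least $a_0>0$, with a constant depending only on $\kappa$ and $a_0$.

Condition 2(b) holds for stratified randomization satisfying Condition 1(i), whatever the stratum sizes, and is preserved in case (e).

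In case (e), overlap must be checked separately. If both the original design and the acceptance rule are invariant under exchanging the treatment labels, then $p_i=1/2$ and Theorem 2(a) applies. The rule need not be convex or smooth, or depend on few covariates.

## 6. Discussion

Zhao and Ding (2021) observed that covariate adjustment is needed for validity under Mahalanobis rerandomization. The results above show that adjustment can restore normality throughout the class of sub-Gaussian designs with overlap, once the design is allowed to supply the covariates.

The results have three limitations. First, the construction uses the full law of the design and involves very large nets and linear programs. We prove no rate for $\delta_N$ and make no claim about moderate samples. Second, outside Condition 2 we prove properness for $p^+$ but not for $p_{\rm frt}$. Third, Theorem 1(b) compares variances rather than standard errors. With heterogeneous effects, a standard error tailored to a familiar design may be less conservative than ours.

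# Supplementary Material

Section S1 gives the basic lemmas. Sections S2 and S3 prove Theorem 3 and Proposition 2. Section S4 proves Theorem 1, and Section S5 proves the remaining results. In Sections S1–S3, $C$ depends only on $p_*$ and $\kappa$.

## S1. Basic lemmas

Call a real variable $U$ $s$-sub-Gaussian if $Ee^{tU}\le e^{s^2t^2/2}$ for all $t$. For any $n$ such variables, a union bound gives
$$E\max_{j\le n}|U_j|^4\le Cs^4\log^2(2n).\tag{S1}$$
Condition 1(ii) implies $\|\Sigma\|\le\kappa^2$. Suppose a random variable takes at most $n$ values, and let $\ell$ be minus the log probability of its realized value. Then $E\ell\le\log n$ and ${\rm pr}(\ell>\log n+t)\le e^{-t}$, so $E\ell^2\le C\log^2(2n)$.

**Lemma S1.** Assume Condition 1(ii). Let $B$ be an event of probability $e^{-\ell}$, and let $M_B=E(\xi\xi^\top\mid B)$.

(a) $\|E(\xi\mid B)\|^2\le2\kappa^2\ell$.

(b) The $k$ largest eigenvalues of $M_B$ sum to at most $2\kappa^2k+4\kappa^2\ell$. Hence at most $2\ell$ eigenvalues exceed $4\kappa^2$, and $\|M_B\|_{\rm F}^2\le C(N+\ell^2)$.

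(c) If a random $N\times N$ matrix $A$ takes at most $2^m$ values and $\|A\|\le1$, then $E\|A\xi\|_4^4\le C(N+m^2)$.

*Proof.* Jensen's inequality gives $E(F\mid B)\le\ell+\log Ee^F$ for any $F$. For (a), take $F=\kappa^{-2}\xi^\top E(\xi\mid B)$.

For (b), let $H$ be an orthogonal projection of rank $k$, and let $\chi\sim\mathcal N(0,I)$ be independent of $\xi$. Then
$$Ee^{\|H\xi\|^2/(4\kappa^2)}=Ee^{\chi^\top H\xi/(\sqrt2\kappa)}\le Ee^{\|H\chi\|^2/4}=2^{k/2}.$$
Taking $F=\|H\xi\|^2/(4\kappa^2)$ gives the first claim. The $k$th largest eigenvalue is therefore at most $2\kappa^2+4\kappa^2\ell/k$, which gives the other two.

For (c), let $U_{(k)}$ be the $k$th largest absolute coordinate of $A\xi$. Then $kU_{(k)}\le\max x^\top A'\xi$, where $A'$ ranges over the values of $A$ and $x\in\{0,\pm1\}^N$ has $k$ nonzero entries. The maximum involves at most $2^m(2eN/k)^k$ variables, each $\kappa\sqrt k$-sub-Gaussian. By (S1), $EU_{(k)}^4\le C\{m^2/k^2+\log^2(2eN/k)\}$. Sum over $k$. ∎

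**Lemma S2.** Assume Condition 1(ii) and $1\le m\le\sqrt N$. Some function $G$ of $Z$ with at most $2^m$ values satisfies $E\theta(\xi\mid G)\le C/m$.

*Proof.* We use an energy increment, as in Frieze and Kannan (1999). Start with a constant $G_0$. Obtain $G_{j+1}$ by splitting each cell of $G_j$ along an event that attains the supremum in $\theta(\xi\mid G_j)$.

The matrices $M_j=E(\xi\xi^\top\mid G_j)$ form a martingale. If the splitting event has conditional probability $\rho>0$, then $\|M_{j+1}-M_j\|_{\rm F}^2=N\theta(\xi\mid G_j)/\rho^2$ on that event. Hence
$$N\sum_{j<m}E\theta(\xi\mid G_j)\le\sum_{j<m}E\|M_{j+1}-M_j\|_{\rm F}^2\le E\|M_m\|_{\rm F}^2\le C(N+m^2),$$
by Lemma S1(b). Some $G_j$ with $j<m$ has the required property. ∎

A variable with values in $[0,1]$ is a mixture of indicators. The definition of $\theta=\theta(W)$ thus gives, for every complex random variable $f$ with $|f|\le1$ and every real matrix $A$,
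$$\|E\{f(WW^\top-\Gamma)\}\|_{\rm F}^2\le8N\theta,\qquad E|W^\top AW-{\rm tr}(A\Gamma)|\le2\|A\|_{\rm F}(N\theta)^{1/2}.\tag{S2}$$
Also, $\theta(PW)\le\theta(W)$ for any orthogonal projection $P$.

Conditions 1(ii) and 2(b) imply $\theta(\xi)\to0$. Indeed, $A=E\{1_B(\xi\xi^\top-\Sigma)\}$ has $\|A\|\le\kappa^2$, and so $\|A\|_{\rm F}^2=E[1_B\{\xi^\top A\xi-{\rm tr}(A\Sigma)\}]=o(N)$ uniformly in $B$.

## S2. Proof of Theorem 3

The laws on the line with second moment at most $\Lambda R^2$ form a compact set under $d$. Characteristic functions determine laws, so there are $t_0,\eta>0$ with the following property. If the characteristic functions of two such laws differ by at most $\eta$ on $[-t_0,t_0]$, then the laws are within $\delta$ in $d$.

Define
$$\Delta(x)=E\{(W-\mathrm i\Gamma x)e^{\mathrm ix^\top W}\}\in\mathbb C^N,$$
and put
$$R_1=t_0R,\qquad A_0=\Lambda^{1/2}+\Lambda R_1,\qquad \eta_1=\frac{\eta}{2t_0R},\qquad\lambda=\frac{\eta}{4t_0A_0}.$$
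None of these depends on $\gamma$. Since $\|E(Wf)\|^2\le\Lambda E|f|^2$, we have $\|\Delta(x)\|\le A_0$ for $\|x\|\le R_1$.

**Step 1: $\Delta(x)$ can be recovered from a very noisy copy of $x$.** Let $s^2=2R_1^2/\gamma$ and $\chi\sim\mathcal N(0,s^2I/N)$. The Jacobian of $\Delta$ at $x$ is
$$\mathrm iE\{(WW^\top-\Gamma)e^{\mathrm ix^\top W}\}+\Gamma x\,E(W^\top e^{\mathrm ix^\top W}).$$
By (S2), its squared Frobenius norm is at most $16N\theta+2\Lambda^3\|x\|^2$. For $\|x\|\le R_1$, the Gaussian Poincaré inequality therefore gives
$$E\|\Delta(x+\chi)-E\Delta(x+\chi)\|^2\le s^2\{16\theta+2\Lambda^3(R_1^2+s^2)/N\}.\tag{S3}$$

Put $\rho(W)=\exp\{-s^2\|W\|^2/(2N)\}$ and $\rho_0=\exp\{-s^2{\rm tr}(\Gamma)/(2N)\}$. Integrating over $\chi$ first,
$$E\Delta(x+\chi)=E\{(W-\mathrm i\Gamma x)e^{\mathrm ix^\top W}\rho(W)\}+\frac{s^2}N\Gamma E\{We^{\mathrm ix^\top W}\rho(W)\}.$$
By (S2) with $A=I$, we have $E\{\rho(W)-\rho_0\}^2\le E|\rho(W)-\rho_0|\le s^2\theta^{1/2}$. Hence
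$$\|E\Delta(x+\chi)-\rho_0\Delta(x)\|\le A_0s\theta^{1/4}+s^2\Lambda^{3/2}/N.\tag{S4}$$

Now $\rho_0\ge e^{-s^2\Lambda/2}$. By (S3), (S4) and Chebyshev's inequality, we can choose $\theta_0$ and $N_1$, depending only on $\Lambda,R,\delta,\gamma$, so that
$${\rm pr}\{\|\Delta(x+\chi)-\rho_0\Delta(x)\|<\rho_0\eta_1/2\}\ge1/2\qquad(\|x\|\le R_1).\tag{S5}$$

**Step 2: the range of $\Delta$ has a small net.** We use a Gaussian shift, as in the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Suppose $\|x_k\|\le R_1$ for $k=1,\dots,n$, and the points $\Delta(x_k)$ are pairwise more than $\eta_1$ apart. The sets
$$B_k=\{y:\|\Delta(y)-\rho_0\Delta(x_k)\|<\rho_0\eta_1/2\}$$
are disjoint. The likelihood ratio of $x_k+\chi$ to $\chi$ has second moment $e^{N\|x_k\|^2/s^2}\le e^{\gamma N/2}$. By (S5) and the Cauchy–Schwarz inequality,
$$1/4\le{\rm pr}(x_k+\chi\in B_k)^2\le e^{\gamma N/2}{\rm pr}(\chi\in B_k).$$
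Summing over $k$ gives $n\le4e^{\gamma N/2}$.

A maximal such family is an $\eta_1$-net of $\{\Delta(x):\|x\|\le R_1\}$. Let $\mathcal D$ consist of the real and imaginary parts of its points, divided by $A_0$. After enlarging $N_1$, we have $|\mathcal D|\le e^{\gamma N}$.

**Step 3: normality.** Let $\|r\|\le R$ and $\max_{a\in\mathcal D}|a^\top r|\le\lambda$. For $|t|\le t_0$, approximation by the net gives
$$|r^\top\Delta(tr)|\le2A_0\lambda+R\eta_1=\eta/t_0 .$$
Following Tikhomirov (1980), we differentiate $\varphi(t)=Ee^{\mathrm itr^\top W}$. With $\sigma^2=r^\top\Gamma r$,
$$\varphi'(t)+t\sigma^2\varphi(t)=\mathrm ir^\top\Delta(tr).$$
Thus, for $|t|\le t_0$,
$$|\varphi(t)-e^{-t^2\sigma^2/2}|=\Big|\int_0^te^{(y^2-t^2)\sigma^2/2}\,r^\top\Delta(yr)\,dy\Big|\le\eta .$$
The choice of $t_0$ and $\eta$ completes the proof. ∎

## S3. Proof of Proposition 2

**Step 1: duality.** Discard sample points of probability zero. Consider the finite-dimensional space of random arrays $D=(D_{iz})$, with $i\le N$ and $z\in\{0,1\}$, and inner product $\langle D,F\rangle=E\sum_{i,z}D_{iz}F_{iz}$. It carries the norm
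$$\|D\|_*=\max_{y\in[-1,1]^{2N}}E\Big|\sum_{i,z}D_{iz}y_{iz}\Big|=\max_{F\in\mathcal K}\langle D,F\rangle .$$
Here $\mathcal K$ is the convex hull of the arrays $fy$, where $f$ is a $\{\pm1\}$-valued random variable and $y\in\{\pm1\}^{2N}$ is fixed.

Let $H_{i1}=h_i/p_i$ and $H_{i0}=h_i/(1-p_i)$. Vectors $g$ correspond to the subspace of arrays $D_{iz}=g_i1(Z_i=z)$. The smallest worst-case error is the $\|\cdot\|_*$-distance from $H$ to this subspace. By the Hahn–Banach theorem it equals
$$\max\{\langle H,F\rangle:F\in\mathcal K,\ F_{i,Z_i}=0\text{ for all }i\}.\tag{S6}$$
Fix such an $F$, and write $F_i=F_{i,1-Z_i}$.

**Step 2: few entries of $F$ are large.** The idea is that large entries would reveal many assignments through a short message. We claim that
$$N^{-1}\sum_i{\rm pr}(\sqrt N|F_i|\ge t)\le Ct^{-2}\log(et^2)\qquad(t\ge1).\tag{S7}$$
Put $s=t/\sqrt N$. Since $|F_i|\le1$, we may assume $s\le1$.

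We use Maurey's sampling method (Pisier, 1981). Write $F$ as a convex combination of arrays $fy$. Independently of the sample point, draw $n$ independent terms according to its weights, and let $\hat F$ be their average. Let $B_i$ be the event that $|\hat F_{iz}-F_{iz}|\ge s/2$ for some $z$. Hoeffding's inequality gives ${\rm pr}(B_i)\le4e^{-ns^2/8}$. Define
$$x_i=1(|\hat F_{i0}|\ge s/2)-1(|\hat F_{i1}|\ge s/2).$$
Outside $B_i$ we have $|\hat F_{i,Z_i}|<s/2$. There $x_i\in\{0,2Z_i-1\}$, and $x_i\ne0$ whenever $|F_i|\ge s$. Consequently
$$x_i\xi_i\ge p_*x_i^2-2\cdot1_{B_i},\qquad1(|F_i|\ge s)\le x_i^2+1_{B_i}.$$

Given the sampled terms, $x$ is determined by $n$ signs and so takes at most $2^n$ values. Conditioning on $x$, and using the Cauchy–Schwarz inequality and Lemma S1(a), we obtain $E(x^\top\xi)\le(2\kappa^2nE\|x\|^2)^{1/2}$. Therefore
$$p_*E\|x\|^2\le(2\kappa^2nE\|x\|^2)^{1/2}+8Ne^{-ns^2/8}.$$
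It follows that $\sum_i{\rm pr}(|F_i|\ge s)\le C(n+Ne^{-ns^2/8})$. Taking $n=\lceil8s^{-2}\log(et^2)\rceil$ proves (S7).

**Step 3: conclusion.** Integrating (S7) gives $N^{-1}E\sum_i|\sqrt NF_i|^{3/2}\le C$. By Hölder's inequality,
$$\langle H,F\rangle\le p_*^{-1}E\sum_i|h_i||F_i|\le C\sqrt N(N^{-1}E\|h\|_3^3)^{1/3}.$$
This bounds (S6). ∎

## S4. Proof of Theorem 1

We first fix $\delta$ and $\epsilon$. Both $C$ and $K$ may depend on the constants in Conditions 1 and 2. In addition, $C$ may depend on $c_0,c_1$, and $K$ may depend on $\delta$. Neither depends on $\epsilon$, $N$ or the population. In particular, $q,R,b\le K$.

All bounds hold for $N$ beyond a threshold that depends on $\delta$, $\epsilon$ and the sequence of designs and covariates, but not on the population. We take $N\ge m^2/\epsilon^2$.

Define
$$u=\Pi(v),\qquad r=Qv-u,\qquad\sigma^2=r^\top Mr .$$
For a fixed population these are functions of $G$, and $u,r\in L$.

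### S4.1. Core lemmas

**Lemma S3.** We have $\|Q\|\le q$, $\|r\|\le R$ and
$$E\,d\{{\rm law}(\xi^\top r\mid G),\mathcal N(0,\sigma^2)\}\le\delta+K\epsilon .$$

*Proof.* The projection $P$ commutes with $\Omega$, and its range contains $L$. Hence $Q=QP$ and
$$\delta\|Qx\|^2\le\|Qx\|_\Omega^2\le\|Px\|_\Omega^2\le(\Lambda+\delta)\|x\|^2.\tag{S8}$$
This gives $\|Q\|\le q$. Since $\mathcal C\subset L$, the point $u$ is also the projection of $Qv$ onto $\mathcal C$. Since $0\in\mathcal C$, we get $\|r\|_\Omega\le\|Qv\|_\Omega$. With $\|v\|\le v_0$, this gives $\|r\|\le R$.

For every $u'\in\mathcal C$ we have $\langle r,u'-u\rangle_\Omega\le0$. Take $u'=\pm bQ\Omega^{-1}a$ with $a\in\mathcal D$, and note that $\langle r,Q\Omega^{-1}a\rangle_\Omega=a^\top r$. Then
$$b|a^\top r|\le\langle r,u\rangle_\Omega\le\|r+u\|_\Omega^2/4\le(\Lambda+\delta)v_0^2\le b\lambda .$$

Since $\xi^\top r=(P\xi)^\top r$, Theorem 3 bounds the distance by $\delta$ whenever $\theta(\xi\mid G)\le\theta_0$. The other values of $G$ have total probability at most $K/(m\theta_0)\le K\epsilon$, and for them the distance is at most $2\Lambda^{1/2}R$. Under Condition 2(b) there are no such values for large $N$, because $\theta(\xi)\to0$. ∎

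**Lemma S4.** $E\|\Pi(\hat v)-u\|^2+E\|\Pi(\check v)-u\|^2\le K\epsilon^2$.

*Proof.* For any $x$, projection onto a convex set satisfies
$$\delta\|\Pi(x)-u\|^2\le\|\Pi(x)-u\|_\Omega^2\le\langle x-v,\Pi(x)-u\rangle_\Omega\le2b\max_{a\in\mathcal A}|(x-v)^\top\Omega a| .$$
Each $a\in\mathcal A$ lies in the range of $P$ and has norm at most $q/\delta$, so $\|\Omega a\|\le K$. Over all values of $G$, the vectors $\Omega a$ form a fixed set of size $n\le2^m(e^{\epsilon^6N}+J)$. For large $N$, $\log(2n)\le2\epsilon^6N$.

Fix $y$ in this set. By Condition 1(ii), $y^\top(\hat v-v)=N^{-1/2}\sum_iy_iw_i\xi_i$ is $KN^{-1/2}$-sub-Gaussian. By Hoeffding's lemma given $Z$, $y^\top(\check v-\hat v)$ is $K\epsilon^{-1}N^{-1/2}$-sub-Gaussian. By (S1), the expected maximum is at most $K\epsilon^{-1}\epsilon^3$ for both $x=\hat v$ and $x=\check v$. ∎

**Lemma S5.** The codimension $k$ of $L$ satisfies $Ek\le K\epsilon^{1/2}N$. Moreover, $N^{-1}E\|h\|_3^3\le K\epsilon^{1/4}$.

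*Proof.* Given $S$ and $S'$, the pair $(G,Z_{S\cup S'})$ takes at most $2^{m+|S\cup S'|}$ values. Lemma S1(a) gives
$$E\|\bar\xi\|^2\le2\kappa^2(m+2\epsilon N)\le K\epsilon N.$$
Let $\ell$ be minus the log probability of the realized $G$, so that $E\ell\le m$. By Lemma S1(b), $k\le2\ell+\epsilon^{-1/2}E(\|\bar\xi\|^2\mid G)$. This proves the first claim.

Write $h=(I-Q^\top)\xi+Q^\top\bar\xi$. Let $H$ be the Euclidean projection onto the range of $I-Q$. It has rank $k$, and $\|(I-Q^\top)\xi\|\le(1+q)\|H\xi\|$. Lemma S1(b) gives
$$E\|H\xi\|^2=E\,{\rm tr}(HM)\le E(2\kappa^2k+4\kappa^2\ell).$$
Thus $E\|h\|^2\le K\epsilon^{1/2}N$.

Since $Q$ is a function of $G$, the vector $Q^\top\bar\xi$ is a conditional expectation of $Q^\top\xi$. Jensen's inequality and Lemma S1(c) give $E\|h\|_4^4\le K(N+m^2)\le KN$. Finally, $E\|h\|_3^3\le(E\|h\|^2\,E\|h\|_4^4)^{1/2}$. ∎

### S4.2. Normality

By (2) and the identity $\xi^\top v=h^\top v+(\xi-\bar\xi)^\top Qv$,
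$$\sqrt N(\hat\tau-\tau)=\xi^\top r+E(D_1+D_2-D_3-D_4\mid Z),$$
where
$$D_1=N^{-1/2}\xi^\top(\mu-\tilde\mu),\qquad D_2=N^{-1/2}(h^\top\tilde\mu-g^\top\tilde Y),$$
$$D_3=\bar\xi^\top r,\qquad D_4=(\xi-\bar\xi)^\top\{\Pi(\check v)-u\}.$$

Since $\{Y_i(z)-\tilde Y_i(z)\}^2\le\delta^2Y_i(z)^4$, we have $N^{-1/2}\|\mu-\tilde\mu\|\le C\delta$, and so $E|D_1|\le C\delta$. Proposition 2, rescaled by $1/\delta$, and Lemma S5 give $E|D_2|\le K\epsilon^{1/12}$. Since $r\in L$ is a function of $G$, we have $ED_3^2\le\epsilon^{1/2}R^2$.

For $D_4$ we compare a conditional mean with a linear predictor, as El Alaoui and Montanari (2022) did for Gaussian observations. The vector $x=\Pi(\check v)-u$ is a function of $(G,S,Z_S)$. Hence $x^\top\bar\xi$ is the best mean-square predictor of $x^\top\xi$ given $(G,S,S',Z_{S\cup S'})$. One competing predictor is $\epsilon^{-1}\sum_{i\in S'}x_i\xi_i$. As $S'$ is independent of $(Z,S)$, Lemma S4 gives
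$$ED_4^2\le E\Big[\sum_i\{1-\epsilon^{-1}1(i\in S')\}x_i\xi_i\Big]^2\le\epsilon^{-1}E\|x\|^2\le K\epsilon .$$

Together with Lemma S3, these bounds show that the left side of (a) is at most $C\delta+K\epsilon^{1/12}$.

### S4.3. Efficiency

Suppose $\|\beta\|_1\le c_1\le1/\delta$, and put $x=X\beta/\sqrt N$. Then $Qx\in\mathcal C$, so
$$\sigma^2\le\|r\|_\Omega^2\le\|Q(v-x)\|_\Omega^2\le\|v-x\|_\Omega^2 .$$
Now $E\Omega=\Sigma+\delta I$, $\|v\|+\|x\|\le C$ and $\|v-\mu/\sqrt N\|\le C\delta$. Taking expectations gives $E\sigma^2\le V(\beta)+C\delta$.

### S4.4. The standard error

Put $e=\hat v-v$ and $\Gamma=Q^\top MQ$. By (S8), $0\le e^\top\Gamma e\le(\Lambda+1)\|e\|^2$. We have
$$\hat r=r+Qe-\{\Pi(\hat v)-u\},$$
and all three terms lie in $L$ and have norm at most $K$.

The vector $Q^\top Mr$ has norm at most $K$ and takes at most $2^m$ values. By (S1), $E|r^\top MQe|\le K(m/N)^{1/2}\le K\epsilon$. With Lemma S4, this gives
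$$E|\hat\sigma_0^2-\sigma^2-e^\top\Gamma e|\le K\epsilon .\tag{S9}$$
Also $\|e\|^2\le N^{-1}\sum_iw_i^2\le C$. Under Condition 2(a), $|w_i|=4|\tilde\tau_i|\le4|\tau_i|$. Thus $\hat\sigma_0^2$ satisfies (c), and also (d) under Condition 2(a), up to an error $K\epsilon$.

Now assume Condition 2(b), so that $M=\Sigma$ and $\Gamma$ is non-random. With $D={\rm diag}(w)$, we have $e^\top\Gamma e=N^{-1}\xi^\top D\Gamma D\xi$. By Condition 2(b), this is within $o(1)$ in mean of $N^{-1}{\rm tr}(D\Gamma D\Sigma)$. The matrix $\Gamma-\Sigma$ has rank at most $2k$ and norm at most $K$. Lemma S5 therefore yields
$$E\Big|e^\top\Gamma e-N^{-1}\sum_{i,j}\Sigma_{ij}^2w_iw_j\Big|\le K\epsilon^{1/2}.\tag{S10}$$

For the summands in (3), direct calculation gives
$$E(\Sigma_{ij}\hat\mu_i\hat\mu_j-\tilde\psi_i\tilde\psi_j)=\Sigma_{ij}^2w_iw_j-\tilde\tau_i\tilde\tau_j,\qquad E\frac{\hat w_i\hat w_j}{p_{ij}(Z_i,Z_j)}=w_iw_j .$$
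Since $\sum_j\Sigma_{ij}^2\le\kappa^4$, the omitted pairs contribute $o(1)$. Hence
$$E\hat U=N^{-1}\sum_{i,j}\Sigma_{ij}^2w_iw_j-U_\tau+o(1),\qquad U_\tau=N^{-1}\sum_{\text{blocks }B}\Big(\sum_{i\in B}\tilde\tau_i\Big)^2 .$$

The $(i,j)$ summand in (3) is a function of $(Z_i,Z_j)$ bounded by $K\{\Sigma_{ij}^2+1(i\sim j)\}$. These bounds have row and column sums at most $K$. Expanding each summand in $1,\xi_i,\xi_j,\xi_i\xi_j$ shows that $N\hat U$ equals a constant plus $y^\top\xi+\xi^\top A\xi$, with $\|y\|\le K\sqrt N$ and $\|A\|\le K$. By Condition 2(b), $E|\hat U-E\hat U|=o(1)$, uniformly over populations.

Combine these facts with (S9) and (S10). Taking a positive part cannot increase the distance to a nonnegative number, so
$$E|\hat\sigma^2-\sigma^2-U_\tau|\le K\epsilon^{1/2}.$$
As $0\le U_\tau\le n_0N^{-1}\sum_i\tau_i^2$, parts (c) and (d) hold up to an error $K\epsilon^{1/2}$.

### S4.5. Choice of the tuning constants

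For $\delta=1/j$ with $j\ge2$, choose $\epsilon$ so that $K\epsilon^{1/12}\le\delta$ for every constant $K$ above. Choose strictly increasing thresholds $N^{(j)}$ beyond which all the bounds hold. For $N^{(j)}\le N<N^{(j+1)}$, use these tuning constants and set $\delta_N=1/j$.

These choices do not involve the population, $c_0$ or $c_1$, and $c_1\le1/\delta_N$ for large $N$. Parts (a)–(d) follow. ∎

## S5. Proofs of the remaining results

*Proof of Theorem 2.* Under $H_{0\rm F}$, the sampling and randomization distributions coincide. They are continuous because of $\zeta$, so $p_{\rm frt}$ is uniform.

For a population in $\mathcal P(c_0)$, put
$$T_0=\frac{\sqrt N(\hat\tau-\tau)+\nu_N\zeta}{(\sigma^2+\nu_N^2)^{1/2}},\qquad \varrho^2=\frac{\sigma^2+\nu_N^2}{\hat\sigma^2+\nu_N^2},\quad\varrho>0.$$
Given $G$, the probability that $T_0\le t$ is the expectation of a $\nu_N^{-1}$-Lipschitz function of $\sqrt N(\hat\tau-\tau)$. Theorem 1(a) therefore gives
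$$\sup_t|{\rm pr}(T_0\le t)-\Phi(t)|\le C\delta_N^{2/3}.$$
By Theorem 1(c), $E(\varrho^2-1)_+\le C\delta_N^{1/3}$. Under $H_{0\rm N}$ we have $T=\varrho T_0$, so
$${\rm pr}(|T|\ge t)\le2\Phi(-t)+o(1),\tag{S11}$$
uniformly in $t\ge0$ and the population. Under $H_{0\rm F}$ and Condition 2, Theorem 1(d) gives $E|\varrho^2-1|\le C\delta_N^{1/3}$. In that case $T$ converges uniformly to $\mathcal N(0,1)$.

For any realized assignment, the randomization distribution is the sampling distribution of $T$ for the population with both potential outcomes equal to $Y_i$. That population satisfies $H_{0\rm F}$ and belongs to $\mathcal P(2c_0)$. Hence $p_{\rm frt}\le2\Phi(-|T|)+o(1)$ uniformly, and under Condition 2, $p_{\rm frt}=2\Phi(-|T|)+o(1)$. Applying (S11) to the true population proves properness in (a) and (b). Finally, $p^+\ge p_{\rm frt}$ gives finite-sample validity. ∎

*Proof of Corollary 1.* Let $z=\Phi^{-1}(1-\alpha/2)$, $\bar\sigma=(\sigma^2+\nu_N^2)^{1/2}$ and $\eta\in(0,1/2)$. With probability tending to one, $(\hat\sigma^2+\nu_N^2)^{1/2}\ge(1-\eta)\bar\sigma$.

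Apply Theorem 1(a) to the piecewise linear function of $|x|$ that is zero below $(1-2\eta)z\bar\sigma$ and one above $(1-\eta)z\bar\sigma$. Its Lipschitz constant is at most $(\eta z\nu_N)^{-1}$. The non-coverage probability is therefore at most $2\Phi\{-(1-2\eta)z\}+o(1)$. Let $\eta\downarrow0$.

By Theorem 1, $\sqrt N(\hat\tau-\tau)$ and $\hat\sigma$ are bounded in probability. If $\sqrt N|\tau|\to\infty$, then $|T|\to\infty$ and $p_{\rm frt}\le p^+\to0$ in probability. ∎

*Proof of Proposition 1.* Divide the units into $n$ clusters of size $n$. Choose one cluster uniformly and assign all of it to one arm by a fair coin. Assign the other units by independent fair coins. Two units in the same cluster have covariance $1/(4n)$, and units in different clusters are uncorrelated. Hence $\|\Sigma\|\le1/2$.

Draw independent uniform signs $A_{kz}$, and set $Y_i(z)=A_{kz}$ throughout cluster $k$. Then $\sqrt N\tau=\sum_k(A_{k1}-A_{k0})$. One sign of the chosen cluster is unobserved. Given everything else, $\sqrt N(\hat\tau-\tau)$ is therefore a constant plus a uniform sign. It follows that $\cos\{\pi\sqrt N(\hat\tau-\tau)/2\}$ has mean zero, so its design expectation is nonpositive for some population.

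The asserted approximation would make this expectation at least
$$Ee^{-\pi^2\sigma^2/8}-o(1)\ge e^{-\pi^2E\sigma^2/8}-o(1)$$
for every such population. This is a contradiction. ∎

*Proof of Proposition 3.* (a) If all entries of $v$ have the same sign, negative association and Hoeffding's lemma give $Ee^{v^\top\xi}\le e^{\|v\|^2/8}$. Split a general $v$ by sign and apply the Cauchy–Schwarz inequality to get $Ee^{v^\top\xi}\le e^{\|v\|^2/4}$. The listed designs are negatively associated (Joag-Dev and Proschan, 1983).

(b) Harshaw et al. (2024) prove that $Ee^{2y^\top B\xi}\le e^{\|y\|^2/2}$ for all $y$, where the first $N$ rows of their augmented covariate matrix $B$ are $\sqrt\phi I$. Take $y$ supported on those rows.

(c) Chen, Dafnis and Paouris (2015) prove that $E\prod_if_i(\chi_i)\le\prod_i\{Ef_i(\chi_i)^{\|A\|}\}^{1/\|A\|}$ for $\chi\sim\mathcal N(0,A)$ and nonnegative $f_i$. Apply this to $f_i=e^{v_i\xi_i}$ and use Hoeffding's lemma.

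(d) Average the moment generating functions.

(e) Let $B$ be the event. For unit vectors $v$, ${\rm pr}(|v^\top\xi|\ge t\mid B)\le2a_0^{-1}e^{-t^2/(2\kappa^2)}$. A variable with this tail bound is sub-Gaussian after centering, with a constant depending only on $\kappa$ and $a_0$.

It remains to verify the claims about Condition 2(b). For stratified randomization, take as blocks the strata with a single unit in some arm, and make every other unit its own block. The blocks have size at most $1/p_*$, and we may take $p_{**}=p_*^2/2$.

Within a stratum of size $n$, the spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives
$${\rm var}\,f\le Cn^{-1}\sum_{i<j}E\{f(Z^{ij})-f(Z)\}^2,$$
where $Z^{ij}$ exchanges two coordinates. This inequality tensorizes over strata. For $f=\xi^\top A\xi$ with $A$ symmetric and $\|A\|\le1$, each difference is at most $2|(A\xi)_i|+2|(A\xi)_j|+2$ in absolute value. Thus ${\rm var}\,f\le CN$.

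Finally, suppose the original design in (e) satisfies Condition 2(b). By Lemma S1(a), $y=E(\xi\mid B)$ has bounded norm. Recentering therefore changes each quadratic form with $\|A\|\le1$ by $O(\sqrt N)$, and concentration is preserved. Also,
$$\|M_B-\Sigma\|_{\rm F}^2\le a_0^{-2}N\theta(\xi)=o(N).$$
Conditioning changes $p_{ij}(z,z')$ by at most $|(M_B-\Sigma)_{ij}|+|y_i|+|y_j|$. This is at most $p_{**}/2$ once $o(N)$ further units are declared exceptional. ∎
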